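# Sharp Minimax Constants for Least Squares over Sparse Convexifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^p$ be a convex body invariant under sign changes and permutations, and let $K^{(s)}$ be the convex hull of its $s$-sparse points. We ask how much least squares over $K^{(s)}$ loses against the minimax risk over all of $K$. For Gaussian regression in the sparse regime, we answer with exact constants. If $s$ is chosen by hold-out, the estimator is asymptotically minimax for every $K$. If $s$ is chosen before seeing the data, the worst-case loss is a factor of exactly $2$. Ordinary constrained least squares ($s=p$, with sample size much larger than $p$) has worst-case loss $(1+o(1))(3p/(4\log p))^{1/3}$. The proofs rest on a deterministic formula for the leading term of the risk of every symmetric convex estimator.

**Contents.** 1 Introduction. 2 The Risk of Constrained Least Squares. 3 Minimax Optimality. 4 Discussion. A Supplemental Proofs.

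## 1 Introduction

Consider the linear model
$$Y=X\beta+\xi,$$
where $X\in\mathbb R^{N\times p}$ has independent standard Gaussian entries and $\xi\sim N(0,\sigma^2I_N)$ is independent of $X$. For the classical sparsity classes, the minimax risk is known together with its leading constant. See [8, 1] for $\ell_q$ balls in the sequence model, and [14] for sparse vectors under Gaussian design. The optimal procedures there threshold or penalize.

When $\beta$ is known to lie in a convex body $K$, the more direct procedure is least squares over $K$. It can be far from minimax [7], even for $\ell_q$ balls with $1<q<2$ [12, 2].

For bodies invariant under sign changes and permutations, Neykov [11] proposed least squares over the hierarchy
$$K^{(s)}=\operatorname{conv}\{v\in K:\|v\|_0\le s\},\qquad \widehat\beta_s\in\operatorname*{argmin}_{\nu\in K^{(s)}}\|Y-X\nu\|^2.$$
These sets go back to [3, 9]. He showed that $\widehat\beta_s$ can be computed from the gauge of $K$, and proved an oracle inequality for a penalized choice of $s$. Under conditions on $N$, he also obtained minimax optimality up to logarithms when $\beta$ is known to belong to $K^{(s)}$.

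The original assumption, however, is $\beta\in K$. *Does sparse convexification repair least squares on $K$ itself, and how completely?* Write
$$\mathcal R_s(K)=\sup_{\beta\in K}\mathbb E\|\widehat\beta_s-\beta\|^2,\qquad \mathcal R^*(K)=\inf_{\widehat\beta}\sup_{\beta\in K}\mathbb E\|\widehat\beta-\beta\|^2.$$
Let $v^*$ be the nonincreasing rearrangement of $(|v_j|)$, define $\gamma_j\ge0$ by $\mathbb P(|N(0,1)|>\gamma_j)=j/p$, and set
$$M=\max_{v\in K}\sum_{j=1}^p\Big(v_j^*\wedge\frac{\sigma\gamma_j}{\sqrt N}\Big)^2.$$
We work in the sparse regime
$$\frac{\sigma^2\log p}{N}\ll M\ll\sigma^2\Big(1\wedge\frac pN\Big).\tag{1.1}$$
We show that $\mathcal R^*(K)\sim M$, and that the answer depends on how the level is chosen.

1. **A data-driven level loses nothing.** Hold-out selection of $s$ has worst-case risk $(1+o(1))\mathcal R^*(K)$ for every $K$ (Theorem 3.4).
2. **A deterministic level loses a factor of two.** An explicit level $t$ satisfies $\mathcal R_t(K)\le(2+o(1))\mathcal R^*(K)$, and the constant $2$ cannot be improved. On Orlicz balls, including $\ell_q$ balls, the same level attains the constant $1$ (Theorem 3.5).
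3. **Without further sparsification, the loss is a cube root.** Let $s\to\infty$ with $s\log(ep/s)=o(N)$. Among bodies with $K=K^{(s)}$, the largest value of $\mathcal R_s(K)/\mathcal R^*(K)$ is asymptotic to
$$\Lambda_s=\Big(\frac{\gamma_1^2+\dots+\gamma_s^2}{2\log(p/s^{1/3})}\Big)^{1/3}\tag{1.2}$$
(Theorem 3.6). In particular, $\Lambda_p\sim(3p/(4\log p))^{1/3}$.

The main tool is Theorem 2.1. It shows that the risk of any symmetric convex estimator can be read off from its value at one deterministic vector.

Earlier descriptions of the least squares risk use localized Gaussian widths [7, 12], or give rates up to multiplicative constants [2, 13]. Over a general symmetric body, the estimator of [10] is minimax within a factor $\log p$ when $N\gtrsim p$. The closest precedent for Theorem 2.1 is due to Celentano [6], who showed that symmetric convex penalties behave like separable ones, with an error that is small relative to $p$. We use his idea of passing to a scalar shrinkage rule, but we need the error to be small relative to a risk that may be only polylogarithmic in $p$. Our passage to random design is a first-order expansion in the spirit of [4]. The lower bound adapts the classical independent-blocks prior, used for Gaussian design in [14].

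Section 2 proves the risk formula. Section 3 derives the three results above, and Section 4 discusses their limits.

### 1.1 Definitions and Notation

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $v_T$ for $v$ with its coordinates outside $T$ set to zero. Scalar functions, inequalities, $\wedge$ and $\vee$ act coordinatewise. Recall that $\|v^*-w^*\|\le\|v-w\|$. The vector $g$ is standard Gaussian in $\mathbb R^p$, and $C,c$ denote absolute constants.

Limits are taken as $p\to\infty$, and all other objects may depend on $p$. Since the sequences are arbitrary, the estimates are uniform in the signal and the level. Any measurable choice of $\widehat\beta_s$ is allowed.

Rescaling $K$ and $Y$, **we assume from now on that $\sigma^2=N$.** Then
$$M=\max_{v\in K}\rho(v),\qquad\rho(v):=\|v^*\wedge\gamma\|^2,$$
and (1.1) reads $\log p\ll M\ll p\wedge N$.

**Definition 1.1 (Symmetry).** A set or function is *symmetric* if it is invariant under signed permutations of the coordinates. The *symmetric hull* of some vectors is the convex hull of their signed permutations.

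Throughout, $K$ is a symmetric convex body. It is stable under decreasing the moduli of coordinates and under averaging a group of coordinates. Put
$$\phi(j)=\max_{v\in K}(v_1^*+\dots+v_j^*).$$
For $a\ge0$, we have $a\mathbf 1_{[j]}\in K$ if and only if $a\le\phi(j)/j$. Also $\|v\|_1\le\phi(s)$ on $K^{(s)}$.

If $x=\Pi_L(u)$ is the Euclidean projection onto a closed convex set $L$ and $z=u-x$, then
$$\langle z,v\rangle\le\langle z,x\rangle\qquad\text{for all }v\in L.\tag{1.3}$$

The following facts are proved in the appendix. We set $\gamma_j=0$ for $j>p$.

**Lemma 1.2 (Gaussian quantiles).**

(a) $\gamma_j^2\le2\log(p/j)$ for $j\le p$, and $\gamma_j^2\sim2\log(p/j)$ if $j=o(p)$.

(b) $D_n:=\sum_j(\gamma_j-\gamma_{j+n})^2=o(n)$ if $n=o(p)$. Moreover $\|(\gamma-\gamma_n)_+\|^2\le D_n$.

(c) $\mathbb E\|g^*-\gamma\|^2=O(\log\log p)$.

## 2 The Risk of Constrained Least Squares

We first treat the sequence model $y=\theta+g$. Let $f$ be a symmetric, proper, closed convex function, and let
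$$P(y)=\operatorname*{argmin}_v\{\tfrac12\|y-v\|^2+f(v)\}.$$
This includes the projections onto all the sets $K^{(s)}$.

### 2.1 Main result and proof

**Theorem 2.1 (Risk formula).** Let $\theta\in\mathbb R^p$ satisfy $\rho(\theta)=o(p)$. Put $u=\theta^*\vee\gamma$, $x=P(u)$, $z=u-x$, and
$$F=\rho(\theta)+\sum_j(z_j^2-\gamma_j^2)_++\sum_j(\gamma_j-z_j)_+^2.$$
Then
$$\big(\mathbb E\|P(\theta+g)-\theta\|^2\big)^{1/2}=(1+o(1))\sqrt F+O\big(\sqrt{\log\log p}\big).$$

Every symmetric convex estimator pays the first term of $F$. The second is the cost of shrinking the signal too much, and the third is the cost of fitting the noise.

By symmetry we assume $\theta=\theta^*$, and we write $\rho=\rho(\theta)$.

#### 2.1.1 A scalar shrinkage rule

**Lemma 2.2.** For any nonnegative nonincreasing $u$, there is an odd, nondecreasing, $1$-Lipschitz function $\eta$ with $P(u)=\eta(u)$. Hence $P(u)$ and $u-P(u)$ are nonnegative and nonincreasing, and are constant wherever $u$ is.

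*Proof.* The map $P$ commutes with signed permutations and satisfies
$$\|P(u)-P(u')\|^2\le\langle P(u)-P(u'),u-u'\rangle.$$
Obtain $u'$ from $u$ by a transposition or by one sign change. With $x=P(u)$, this gives $(x_i-x_j)^2\le(x_i-x_j)(u_i-u_j)$ and $x_i^2\le x_iu_i$. Interpolate linearly through $(0,0)$ and the points $(u_j,x_j)$, continue by a constant, and extend oddly. ∎

Return to $u=\theta\vee\gamma$, and put $d=\theta\wedge(z\vee\gamma)$ and $b=(\gamma-z)_+$. Checking the cases $\theta_j\le\gamma_j$ and $\theta_j>\gamma_j$ gives
$$F=\|d\|^2+\|b\|^2,\qquad b\le\eta(\gamma)\le x\wedge\gamma,\qquad 0\le d-(\theta-\eta(\theta))\le\eta(\gamma).\tag{2.1}$$
When $\theta_j\le\gamma_j$, we have $d_j=\theta_j$ and $b_j=\eta(\gamma_j)$.

#### 2.1.2 The sorted observations

Fix an integer $B\ge4$. We let $B\to\infty$ after $p\to\infty$. Define
$$m=\#\{j:\theta_j>B\},\qquad n=\#\{j:\theta_j>1/B\},\qquad j_B=\lfloor p\,\mathbb P(|g_1|>B)\rfloor.$$
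Since $\gamma_{j_B}\ge B$ and $\rho=o(p)$, we have $\theta_{j_B}^2\le\rho/j_B\to0$. Thus $n<j_B$ for large $p$, and
$$m\le\rho/B^2,\qquad n\le B^2\rho=o(p).$$
The terminal segment $J=\{j\le p:\gamma_j<\theta_{j_B}\}$ has size $o(p)$. It contains every $j>m$ with $\theta_j>\gamma_j$. Also
$$\|\theta_J\|^2\le|J|\rho/j_B=o(\rho),\qquad\text{so that}\qquad\sum_{j>m}\theta_j^2\le2\rho.\tag{2.2}$$

**Lemma 2.3.** $\mathbb E\|y^*-u\|^2=o(\rho)+O(\log\log p)$.

*Proof.* We modify $(|y_j|)$ in several steps. The *cost* of a step is the expected squared Euclidean change.

For $j\le m$, replace $|y_j|$ by $\theta_j$. This costs at most $m\le\rho/B^2$. For $m<j\le n$, replace $|y_j|$ by $|y_j|\wedge2B$. This costs at most $n\,\mathbb E(|g_1|-B)_+^2\le C\rho/B^2$. Let $a_1\ge\dots\ge a_n$ be the resulting values, and set $a_j=0$ for $j>n$.

For $j>n$, the equal mixture of $N(\pm\theta_j,1)$ has $\chi^2$-divergence $\cosh(\theta_j^2)-1\le\theta_j^4$ from $N(0,1)$. Talagrand's inequality [15] states that $W_2^2(\mu,N(0,1))\le2\operatorname{KL}(\mu\,\|\,N(0,1))$. We can therefore replace these $|y_j|$ by $|g_j'|$, where $g'$ is standard Gaussian, at cost $2\sum_{j>n}\theta_j^4\le4\rho/B^2$.

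The $i$-th largest of $|g'_{n+1}|,\dots,|g'_p|$ lies between $g_{i+n}'^*$ and $g_i'^*$. By Lemma 1.2, replacing these values by $\gamma_{n+1},\dots,\gamma_p$ costs $O(D_n+\log\log p)$.

Up to order, we have reached $w=(a_1,\dots,a_n,\gamma_{n+1},\dots,\gamma_p)$. Since $w\le a\vee\gamma$ and the latter vector is nonincreasing,
$$a_j\vee\gamma_{j+n}\le w_j^*\le a_j\vee\gamma_j.$$
Hence $\|w^*-a\vee\gamma\|^2\le D_n=o(\rho)$.

Finally, $\gamma_j\ge2B$ for $j\le n$ once $p$ is large, and $a$ and $\theta$ have the same entries above $2B$. So $a\vee\gamma$ and $u$ differ only on $J$, at cost $o(\rho)$ by (2.2). The total cost is $O(\rho/B^2)+o(\rho)+O(\log\log p)$. Let $B\to\infty$. ∎

#### 2.1.3 Summing the scalar risks

Both $P$ and $\eta$ are $1$-Lipschitz, commute with signed permutations, and agree at $u$. Therefore
$$\|P(y)-\eta(y)\|=\|P(y^*)-\eta(y^*)\|\le2\|y^*-u\|.$$
By Lemma 2.3, it suffices to prove Theorem 2.1 for $\eta(y)$. Its risk is $\sum_jr(\theta_j)$, where $r(a)=\mathbb E(\eta(a+g_1)-a)^2$.

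Let $V=\|\eta(\gamma)\|^2$. Lemma 1.2(c) gives
$$\sqrt{p\,r(0)}=\sqrt V+O\big(\sqrt{\log\log p}\big).\tag{2.3}$$
For $j\le m$, we have $\eta(\gamma_j)\le\eta(\gamma_{Bm})+\gamma_j-\gamma_{Bm}$. Since $\eta(\gamma)$ is nonincreasing,
$$\sum_{j\le m}\eta(\gamma_j)^2\le\frac{2V}B+2D_{Bm}=\frac{2V}B+o(\rho),\qquad\sum_{j\in J}\eta(\gamma_j)^2=o(V).$$
The vectors $b$ and $\eta(\gamma)$ agree outside $[m]\cup J$. It follows that $V\le3F$ for large $p$, and then
$$0\le V-\|b\|^2=O(F/B),\qquad\sum_{j\le m}\eta(\gamma_j)^2=O(F/B).\tag{2.4}$$

*Large coordinates.* The Lipschitz property and (2.1) give $|\sqrt{r(\theta_j)}-d_j|\le1+\eta(\gamma_j)$. Using $m\le\rho/B^2$ and (2.4),
$$\sum_{j\le m}r(\theta_j)=\sum_{j\le m}d_j^2+O(F/\sqrt B).$$

*Small coordinates.* Since $\eta$ is odd,
$$r(a)=a^2+e^{-a^2/2}\,\mathbb E\big[\eta(g_1)^2\cosh(ag_1)-2a\,\eta(g_1)\sinh(ag_1)\big].$$
By Cauchy–Schwarz and $|\eta(g_1)|\le|g_1|$, we get $|r(a)-r(0)-a^2|\le C_Ba^2\sqrt{r(0)}$ for $0\le a\le B$. Moreover,
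$$\rho\sqrt{r(0)}=\sqrt{\rho/p}\,\sqrt{\rho\cdot p\,r(0)}=o(\rho+p\,r(0)).$$
Together with (2.2), this yields
$$\sum_{j>m}r(\theta_j)=p\,r(0)+\sum_{j>m}d_j^2+o(\rho+p\,r(0)).$$

Add the two sums and use (2.3) and (2.4). We obtain
$$\Big(\sum_jr(\theta_j)\Big)^{1/2}=\big(1+O(B^{-1/4})\big)\sqrt F+O\big(\sqrt{\log\log p}\big).$$
Letting $B\to\infty$ proves Theorem 2.1. ∎

### 2.2 Random design

Assume (1.1) for the rest of the paper. Define the *critical level* and its threshold by
$$t=1+\max\{j\le p/2:\gamma_j\mathbf 1_{[j]}\in K\},\qquad\ell=\gamma_t,\tag{2.5}$$
with $\max\emptyset=0$. Finding $t$ takes at most $p/2$ evaluations of the gauge of $K$.

**Lemma 2.4.** We have $t=o(p)$, $\phi(t)<t\ell$ and $t\ell^2\le(1+o(1))M$. Uniformly over $v\in K$, the $o(p)$ smallest entries of $v^*$ have squared norm $o(M)$, and
$$v_t^*<\ell,\qquad\|v^*\wedge\ell\|^2\le(1+o(1))M.\tag{2.6}$$

*Proof.* If $t>1$, then $(t-1)\gamma_{t-1}^2\le M$ and $\gamma_{t-1}\ge1/2$. So in all cases $t=o(p)$ and $t\ell^2\le M+2\log p$.

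For $t\le j\le p/2$, we have $v_j^*\le\phi(j)/j<\gamma_j$. In particular, $(v^*_{\lfloor p/2\rfloor})^2\le M/\lfloor p/2\rfloor\to0$. This proves the assertion about the smallest entries. It also shows that, for $j\ge t$, the inequality $v_j^*>\gamma_j$ can hold only on the last $o(p)$ indices. Hence $\|v^*\wedge\ell\|^2\le\rho(v)+o(M)$. ∎

By Lemma 1.2(a), it follows that $t\log(ep/t)=O(M)=o(N)$. Write $F_s(\beta)$ for the quantity $F$ when $\theta=\beta$ and $P=\Pi_{K^{(s)}}$.

**Theorem 2.5.** If $\beta\in K$ and $s\log(ep/s)=o(N)$, then
$$\big(\mathbb E\|\widehat\beta_s-\beta\|^2\big)^{1/2}=(1+o(1))\sqrt{F_s(\beta)}+o(\sqrt M).$$

*Proof.* Write $X^\top\xi/N=\tau g$, where $\tau=\|\xi\|/N$ is independent of $g$ and $\mathbb E(\tau-1)^2\le2/N$. Let
$$\widetilde\beta=\Pi_{K^{(s)}}(\beta+g),\qquad\Delta=\widehat\beta_s-\widetilde\beta,\qquad G=X^\top X/N-I.$$
By Theorem 2.1, it is enough to prove $\mathbb E\|\Delta\|^2=o(\mathbb E\|\widetilde\beta-\beta\|^2+M)$. Adding the first-order optimality conditions of the two estimators gives
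$$\|\Delta\|^2\le(\tau-1)\langle g,\Delta\rangle-\langle G(\widehat\beta_s-\beta),\Delta\rangle.\tag{2.7}$$

Let $k=s\vee t$. Split $\beta=\beta'+\beta''$, where $\beta'$ keeps the $t$ entries of largest modulus. By Lemma 2.4, $\|\beta''\|\le C\sqrt M$. The same lemma shows that $\beta'$ and all points of $K^{(s)}$ have $\ell_1$ norm at most $C\sqrt{kM}$.

Fix a small $\delta>0$. Let $\Omega$ be the event that the compression of $G$ to every subspace spanned by $\beta''$ and at most $2k$ coordinate vectors has norm at most $\delta$. For one subspace of dimension $q$, the failure probability is at most $2\cdot9^qe^{-c\delta^2N}$ [16, Section 4.6]. Since $k\log(ep/k)=o(N)$, a union bound gives $\mathbb P(\Omega^c)\le e^{-c\delta^2N}$ for large $p$.

Splitting a vector $v$ into blocks in decreasing order of modulus writes it as a sum of $k$-sparse vectors. Their norms sum to at most $\|v\|+\|v\|_1/\sqrt k$. Apply this to $\Delta$ and to $\widehat\beta_s-\beta'$. On $\Omega$, inequality (2.7) becomes
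$$\|\Delta\|^2\le\omega(\|\Delta\|+C\sqrt M)+C\delta\big(\|\Delta\|^2+\|\widetilde\beta-\beta\|^2+M\big),$$
where $\omega=|\tau-1|\,\|g^*_{[k]}\|$ satisfies $\mathbb E\omega^2\le Ck\log(ep/k)/N\to0$.

Off $\Omega$, we have $\|\Delta\|^2\le CkM\le CNM$. Altogether,
$$\mathbb E\|\Delta\|^2\le C\delta\big(\mathbb E\|\widetilde\beta-\beta\|^2+M\big)+o(M).$$
Let $\delta\to0$. ∎

## 3 Minimax Optimality

We start with the lower bound, whose proof is in the appendix.

**Lemma 3.1.** $\mathcal R^*(K)\ge(1-o(1))M$.

For the upper bounds, fix $\theta=\theta^*\in K$. Let $H=\{j:\theta_j>\ell\}=[h]$, so that $h<t$. We flatten the largest quantiles by putting
$$\bar u_j=\theta_j\vee\ell\quad(j\le t),\qquad\bar u_j=\theta_j\vee\gamma_j\quad(j>t).$$
This vector is nonincreasing. It equals $\theta$ on $H$ and $\ell$ on $[t]\setminus H$. Define
$$E_s=\big\|\big(\bar u-\Pi_{K^{(s)}}(\bar u)\big)_H\big\|^2.$$

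**Lemma 3.2.** For $s\le t$,
$$\sqrt{F_s(\theta)}\le\sqrt{E_s+\|\theta_{H^c}\|^2}+o(\sqrt M).\tag{3.1}$$
Moreover,
$$\ell\|\theta_H\|_1+\|\theta_{H^c}\|^2\le(1+o(1))M.\tag{3.2}$$

*Proof.* Use the notation of (2.1). For a fixed integer $B$,
$$b\le\eta(\gamma)\le x\wedge x_{Bt}+(\gamma-\gamma_{Bt})_+.$$
Since $\|x\|_1\le t\ell$, this gives
$$\|b\|^2\le2x_{Bt}\|x\|_1+2D_{Bt}\le2t\ell^2/B+o(t).$$
As $B$ is arbitrary, $\|b\|^2=o(M)$.

Now use $d\le z+b$ on $H$ and $d\le\theta$ off $H$. The map $I-\Pi_{K^{(s)}}$ is $1$-Lipschitz, and $\|u-\bar u\|^2\le D_t=o(M)$. This proves (3.1).

For (3.2), the case $h=0$ is (2.6). Otherwise let $n=\lfloor\|\theta_H\|_1/\ell\rfloor$, so that $h\le n<t$. Set the last $t$ entries of $\theta$ to zero. Then average over $H$ together with $n-h$ of the vacated positions. The resulting point of $K$ has $n$ entries at least $\ell$. By Lemma 2.4,
$$n\ell^2+\|\theta_{H^c}\|^2\le(1+o(1))M.$$
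Since $\ell^2\le2\log p=o(M)$, inequality (3.2) follows. ∎

The next lemma is where the structure of the hierarchy enters. We stop at the first level $s$ whose $s$-th residual is at most $\ell$, and show that either this level or the preceding one is good.

**Lemma 3.3 (Two consecutive levels).** We have
$$\min_{s\le t}E_s\le\ell\|\theta_H\|_1,\qquad E_t\le\ell\|\theta_H\|_1+t\ell^2.$$

*Proof.* We may assume $h\ge1$. For $s\le t$, write
$$x=\Pi_{K^{(s)}}(\bar u),\qquad z=\bar u-x,\qquad\kappa=z_s,\qquad a=(z-\kappa)_+.$$
The vector $a$ is nonincreasing and supported in $[s-1]$. It is also supported in $H$, because $z$ is constant on $[t]\setminus H$.

Write $x$ as a convex combination of $s$-sparse points of $K$, and let $v$ be the same combination of their rearrangements. Then $v\in K$ is nonincreasing and $s$-sparse, and its partial sums dominate those of $x$. This is the majorization description of $K^{(s)}$ from [9]. By (1.3) and summation by parts,
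$$\langle a,v\rangle+\kappa\|v\|_1=\langle z,v\rangle\le\langle z,x\rangle\le\langle a,x\rangle+\kappa\|x\|_1\le\langle a,v\rangle+\kappa\|v\|_1.$$
Equality holds throughout, which has two consequences.

(i) We have $x_j=0$ whenever $z_j<\kappa$.

(ii) If $a\ne0$, let $i$ be its last nonzero index. Then $\sum_{j\le i}x_j=\sum_{j\le i}v_j$, so $v_s\le v_i\le x_1\le\theta_1$.

Testing (1.3) with $\theta_{[s]}$ gives $\langle a,\theta\rangle+\kappa\theta_1\le\langle a,x\rangle+\kappa\|x\|_1$. Since $\theta=x+z$ on $H$,
$$E_s\le\langle a,z\rangle+\kappa\|z_H\|_1\le\kappa(\|\theta_H\|_1+\mu),\qquad\mu:=\|x_{H^c}\|_1-\theta_1.\tag{3.3}$$
At $s=t$, we have $\kappa\le\ell$ and $\mu\le t\ell$. This proves the second assertion.

Now let $s$ be the smallest level with $\kappa\le\ell$. If $a=0$ or $\mu\le0$, then (3.3) gives $E_s\le\ell\|\theta_H\|_1$.

Suppose instead that $a\ne0$ and $\mu>0$, so that $s\ge2$. Mark the objects at level $s-1$ with primes. By minimality $\kappa'>\ell$, so (i) shows that $x'$ is supported in $H$. Test (1.3) at level $s-1$ with $v_{[s-1]}$, and use (ii):
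$$\begin{aligned}
\langle z'_H,x'_H\rangle&\ge\langle a',v\rangle+\kappa'(\|v\|_1-v_s)\\
&\ge\langle a',x\rangle+\kappa'(\|x_H\|_1+\mu)\\
&\ge\langle z'_H,x_H\rangle+\ell\mu.
\end{aligned}$$
Since $x'-x=z-z'$, we obtain
$$\ell\mu\le\langle z'_H,z_H-z'_H\rangle\le\tfrac12(E_s-E_{s-1}).$$
Together with (3.3), this gives $E_{s-1}\le\ell\|\theta_H\|_1-\ell\mu$. ∎

### 3.1 A data-driven level

Choose $\alpha\to0$ with $\alpha M/\log p\to\infty$. Set aside $N'=\lceil\alpha N\rceil$ observations $(X',Y')$, and compute $\widehat\beta_1,\dots,\widehat\beta_p$ from the others. Let $\widehat s$ minimize $\|Y'-X'\widehat\beta_s\|$.

**Theorem 3.4.** For every symmetric convex body satisfying (1.1),
$$\sup_{\beta\in K}\mathbb E\|\widehat\beta_{\widehat s}-\beta\|^2\sim\mathcal R^*(K)\sim M.$$

*Proof.* Removing $N'$ observations changes $M$ by a factor $1+o(1)$. By Lemmas 3.2 and 3.3 and Theorem 2.5, each $\beta\in K$ has a deterministic level $s=s(\beta)$ with risk at most $(1+o(1))M$.

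Put $\Delta_j=\widehat\beta_j-\beta$, and let $\xi'$ be the held-out noise. Define
$$\omega=\max_{j:\Delta_j\ne0}\frac{|\langle\xi',X'\Delta_j\rangle|}{N'\|\Delta_j\|}.$$
Conditionally on $\xi'$ and the training data, this is a maximum of at most $p$ Gaussian moduli. Hence $\mathbb E\omega^2\le C(N/N')\log p=o(M)$.

Fix $\delta\in(0,1/4)$. Outside an event of probability $2pe^{-c\delta^2N'}=o(1/p)$, every $\|X'\Delta_j\|^2/N'$ is within a factor $1\pm\delta$ of $\|\Delta_j\|^2$. The definition of $\widehat s$ then gives
$$(1-2\delta)\|\Delta_{\widehat s}\|^2\le(1+2\delta)\|\Delta_s\|^2+2\omega^2/\delta.$$
The exceptional event contributes $o(M)$, because $\|v\|^2\le\phi(t)^2+2M\le CpM$ on $K$. Take expectations, let $\delta\to0$, and apply Lemma 3.1. ∎

### 3.2 A deterministic level

The examples below use two observations. First, for $\lambda>0$ and any vectors $v,w$,
$$\|(v+w)^*\wedge\lambda\|^2\le(\lambda+2\|w\|_\infty)\|v\|_1+\|w\|^2.\tag{3.4}$$

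Second, suppose $K$ is the symmetric hull of finitely many nonnegative nonincreasing generators. The support functions satisfy $h_{K^{(s)}}(z)=h_K(z^*_{[s]})$ [11, Lemma 2.1]. So $K^{(s)}$ is the symmetric hull of the generators truncated to $[s]$. Write $x=\Pi_{K^{(s)}}(u)$ as a convex combination of their signed permutations. We say that a generator *occurs* if it receives positive weight. By (1.3), each term with positive weight has inner product $\langle z,x\rangle$ with $z$.

**Theorem 3.5.** Let $t$ be the critical level (2.5).

(a) For every $K$ satisfying (1.1), $\mathcal R_t(K)\le(2+o(1))\mathcal R^*(K)$.

(b) Suppose also that $K=\{v:\sum_j\Psi(|v_j|)\le1\}$, where $\Psi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. Then $\mathcal R_t(K)\sim\mathcal R^*(K)$.

(c) If $N/\log^5p\to\infty$, there are bodies satisfying (1.1) for which $\mathcal R_s(K)\ge(2-o(1))\mathcal R^*(K)$ whenever $s\log(ep/s)=o(N)$. For $p=o(N)$, this covers all levels.

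*Proof.* (a) Lemmas 3.2 and 3.3 give $F_t(\theta)\le M+t\ell^2+o(M)\le(2+o(1))M$. Apply Theorem 2.5.

(b) By (2.5), $(t-1)\Psi(\ell)\le1<t\Psi(\ell)$. Put
$$q=\sum_{j\in H}\Psi(\theta_j)\in[h\Psi(\ell),1],\qquad\ell_0=\frac{\ell(1-q)}{(t-h)\Psi(\ell)}\le\ell.$$
Convexity gives $(t-h)\Psi(\ell_0)\le1-q$, so $\theta_H+\ell_0\mathbf 1_{[t]\setminus H}\in K^{(t)}$.

Test (1.3) with this vector, in the notation of Lemma 3.3 at level $t$. The residual $z$ equals $\kappa\le\ell$ on $[t]\setminus H$ and is at most $\kappa$ afterwards. Therefore
$$E_t\le\kappa\big(t\ell-\ell_0(t-h)\big)\le\ell^2\big(1+q(t-1)\big).$$

Now replace $\theta_H$ and the last $t$ entries of $\theta$ by $\lfloor q(t-1)\rfloor$ copies of $\ell$ and zeros. The result lies in $K$. Lemma 2.4 then gives $E_t+\|\theta_{H^c}\|^2\le(1+o(1))M$. Conclude by (3.1) and Theorem 2.5.

(c) Let $T=\lfloor\log p\rfloor$ and $\lambda=\sqrt{2\log p}\ge\gamma_1$. Take $K$ to be the symmetric hull of
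$$v=T\lambda\mathbf 1_{[T^3]},\qquad v'=T^{-1}\lambda\mathbf 1_{[T^6]},\qquad w=T^2\lambda\big(e_1+p^{-1/2}\mathbf 1_{[p]}\big).$$
Consider a point of $K$ that puts weight $1-q$ on the signed permutations of $v$. It is the sum of two vectors. The first has $\ell_1$ norm at most $((1-q)T^4+T^2)\lambda$. The second has Euclidean norm at most $qT^2\lambda$ and entries at most $\lambda/T$ in modulus.

Thus (3.4) gives $M\le(1+o(1))T^4\lambda^2$. The dense part of $w$ gives $\rho(w)\ge(1-o(1))T^4\lambda^2$. So $M\sim\rho(w)\sim T^4\lambda^2$, and (1.1) holds.

For every signal and level, $x_{T^6}\le\phi(T^6)/T^6=\lambda/T$. Hence $z_j\ge(1-o(1))\lambda$ for $j\le T^6$. We distinguish three ranges of $s$.

*Case $s<(1-T^{-1/4})T^3$.* Here $\phi(s)\le(1-T^{-1/4})\|v\|_1$. By Cauchy–Schwarz on $[T^3]$,
$$\operatorname{dist}(v,K^{(s)})^2\ge T^{9/2}\lambda^2\gg M.$$

*Case $(1-T^{-1/4})T^3\le s\le T^6$.* Take $\theta=w$. Then
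$$\langle z,x\rangle\ge\langle z,v_{[s]}\rangle\ge(1-o(1))T^4\lambda^2.$$
If $w$ occurs in $x$, then $\langle z,x\rangle\le z_1\|w_{[s]}\|_1=(1+o(1))z_1T^2\lambda$. If it does not, then $x_1\le T\lambda$. Either way $z_1\ge(1-o(1))T^2\lambda$, and
$$F_s(w)\ge\rho(w)+z_1^2-\lambda^2\ge(2-o(1))M.$$

*Case $s>T^6$.* Take $\theta=v$, so that $x$ and $z$ are constant on $[T^3]$. Now
$$\langle z,x\rangle\ge\langle z,v'\rangle\ge(1-o(1))T^5\lambda^2.$$
If $v$ occurs in $x$, then $\langle z,x\rangle\le z_1T^4\lambda$. If it does not, then $T^3x_1\le2T^2\lambda$. Either way $z_1\ge(1-o(1))T\lambda$, and $F_s(v)\ge(1-o(1))T^5\lambda^2\gg M$.

Theorems 2.5 and 3.4 complete the proof. ∎

### 3.3 Least squares without further sparsification

**Theorem 3.6.** Let $s\to\infty$ with $s\log(ep/s)=o(N)$, and define $\Lambda_s$ by (1.2). Every body $K=K^{(s)}$ satisfying (1.1) has
$$\mathcal R_s(K)\le(1+o(1))\Lambda_s\,\mathcal R^*(K).$$
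Some such bodies attain asymptotic equality.

*Proof.* Write $\Gamma=\|\gamma_{[s]}\|^2$, $\lambda^2=2\log(p/s^{1/3})$ and $\Lambda=\Lambda_s$, so that $\Gamma=\Lambda^3\lambda^2$. Since $\Gamma\asymp s\log(ep/s)$, we have $\Lambda\to\infty$ and $2\log(p/\Lambda)\sim\lambda^2$.

*Upper bound.* Let $\theta=\theta^*\in K$ and $A=\{j:\theta_j>\gamma_j\}$, and use the notation of Theorem 2.1. By (2.1), $\|b\|^2\le\rho(x)\le M$. Hence $F_s(\theta)\le2M+\|z_A\|^2$.

We bound the last term in two ways. By Lemma 2.4,
$$\|z_A\|^2\le\|\theta\|^2\le\phi(t)^2+2M\le(1+o(1))tM+2M.$$
Next, testing (1.3) with $\theta_A$ gives
$$\|z_A\|^2\le\sum_{j\notin A}z_jx_j\le\langle\gamma,x\wedge\gamma\rangle\le\sqrt{D_tM}+\max_{v\in K}\langle\gamma\wedge\ell,v\rangle.$$
The maximum is attained at a nonincreasing $s$-sparse $v$. Splitting $v$ at index $t$ and using (2.6), it is at most $\ell\phi(t)+(1+o(1))\sqrt{\Gamma M}$. Therefore
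$$F_s(\theta)/M\le O(1)+(1+o(1))\min\big\{t,\sqrt{\Gamma/M}\big\}.$$
If $t\le\Lambda$, this is the required bound. If $t>\Lambda$, then
$$M\ge(2-o(1))\,t\log(p/t)\ge(2-o(1))\,\Lambda\log(p/\Lambda)\sim\Gamma/\Lambda^2,$$
which again gives the bound.

*Lower bound.* Let $K$ be the symmetric hull of
$$\theta=\Lambda\lambda e_1\qquad\text{and}\qquad v=\gamma_{[s]}/\Lambda.$$
Then $K=K^{(s)}$, $\rho(v)=\|v\|^2=\Lambda\lambda^2$ and $\|v\|_\infty=o(\lambda)$.

With $k=\lceil\Lambda\rceil$, we have $\gamma_k\sim\lambda$ and $\sqrt{\rho(w)}\le\|w^*\wedge\gamma_k\|+\sqrt{D_k}$ for every $w$. So (3.4) gives $M\sim\Lambda\lambda^2=\Gamma/\Lambda^2$. In particular, (1.1) holds.

At the signal $\theta$, use $z\ge\gamma-b$ and $\|b\|^2\le M$ to get
$$\langle z,x\rangle\ge\langle z,v\rangle\ge\Gamma/\Lambda-\|b\|\|v\|=(1-o(1))\Lambda^2\lambda^2.$$
If the generator $\theta$ occurs in $x$, then $\langle z,x\rangle\le\Lambda\lambda z_1$. If it does not, then $x_1\le\|v\|_\infty$. In both cases $z_1\ge(1-o(1))\Lambda\lambda$, so $F_s(\theta)\ge(1-o(1))\Lambda M$.

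Theorems 2.5 and 3.4 turn both bounds on $F_s$ into the assertion. ∎

**Remark 3.7.** Lemma 1.2(c) gives $\|\gamma\|^2\sim p$, and hence $\Lambda_p\sim(3p/(4\log p))^{1/3}$. There is no conflict with the near-optimality theorem of [11]. In our normalization, its sample size condition asks that $K^{(s)}$ have Gaussian width $\gtrsim\Gamma$. The extremal body above has width $O(\Gamma/\Lambda)$.

## 4 Discussion

Sparse convexification repairs least squares down to the leading constant, on every symmetric body in the sparse regime. Letting the data choose the level, as [11] does, is necessary for this conclusion even when $K$ and $\sigma$ are known.

The exact constants require stronger assumptions than those of [11]. Our results are asymptotic and use isotropic Gaussian design. They concern hold-out selection rather than the Gaussian width penalty. Theorem 2.5 also leaves out levels with $s\log(ep/s)\gtrsim N$, where least squares may interpolate the data. We do not know the corresponding constants for those levels or for correlated designs.

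## A Supplemental Proofs

*Proof of Lemma 1.2.* Part (a) follows from the usual Gaussian tail bounds.

For (b), define $Q(v)$ by $\mathbb P(|g_1|>Q(v))=v/p$. The hazard rate of $|g_1|$ at $x$ is at least $x\vee\frac12$. Hence
$$Q(v)-Q(v')\le\frac{\log(v'/v)}{Q(v')\vee\frac12},\qquad0<v\le v'\le p.\tag{A.1}$$
Fix an integer $A$ and split the sum defining $D_n$ at $j=An$. Since $\sum_j\log^2(1+n/j)\le Cn$,
$$D_n\le\frac{Cn}{\gamma_{(A+1)n}^2}+\frac{4n}A.$$
Let $p\to\infty$ and then $A\to\infty$. The second assertion of (b) holds because $\gamma_{j+n}\le\gamma_n$.

For (c), Bobkov and Ledoux [5, Corollary 6.14] prove that the empirical law $\mu_p$ of $g_1,\dots,g_p$ satisfies
$$\mathbb EW_2^2(\mu_p,N(0,1))=O(p^{-1}\log\log p).$$
Taking moduli does not increase $W_2$. By (A.1), the squared $W_2$ distance from the law of $|g_1|$ to the uniform law on $\{\gamma_1,\dots,\gamma_p\}$ is at most
$$\frac4p\sum_j\int_{j-1}^j\log^2(j/v)\,dv\le\frac Cp.$$
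On the line, $W_2$ is attained by matching sorted values. The triangle inequality now gives (c). ∎

*Proof of Lemma 3.1.* Choose $v=v^*\in K$ with $v\le\gamma$ and $\|v\|^2=M$. Fix $\delta\in(0,1/2)$ and put $n=\lceil\sqrt{Mp}\rceil$. Then $n=o(p)$ and $v_n^2\le M/n\to0$.

For $j\le n$, reserve disjoint blocks of $q_j=\lceil(p/j)^{1-\delta}\rceil$ coordinates. Their total size is at most $n+p(n/p)^\delta/\delta=o(p)$. In block $j$, put one entry $a_j=(1-\delta)v_j$ at a uniformly random position. Note that
$$\min_{j\le n}q_j\to\infty,\qquad a_j^2\le2(1-\delta)\log q_j.$$
Fill the coordinates outside these blocks with $\pm v_{n+1},\pm v_{n+2},\dots$, using uniform signs. All choices are independent.

This prior is supported on $K$. It omits only the $o(p)$ smallest entries of $v$, whose squared norm is $o(M)$. We bound the Bayes risk of each block or signed coordinate after revealing all the others.

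For a signed coordinate, the two hypotheses have Kullback–Leibler divergence $2v_j^2\le2v_n^2\to0$. Its Bayes risk is therefore $(1-o(1))v_j^2$, uniformly in $j$.

Consider a block of size $q$ with amplitude $a>0$. After subtracting the revealed coordinates, we observe $Y=aX_I+\xi$, where $X_i$ denotes a column and $I$ is the random position. The posterior probabilities are
$$\pi_i\propto e^{aS_i},\qquad S_i=\frac{\langle X_i,Y\rangle}N-\frac{a\|X_i\|^2}{2N}.$$
The Bayes risk is $a^2(1-\mathbb E\sum_i\pi_i^2)=a^2(1-\mathbb E\pi_I)$. Since $a^2\le2\log p=o(N)$,
$$S_I=a/2+O_{\mathbb P}(1),\qquad\|Y\|/N=1+o_{\mathbb P}(1).$$

Given $(I,X_I,Y)$, the other columns are independent standard Gaussian vectors. Put $Z_i=\langle X_i,Y\rangle/\|Y\|$ and $\mu=\sqrt{(2-\delta)\log q}$. The number of $i\ne I$ with
$$\mu\le Z_i\le2\mu,\qquad\|X_i\|^2-Z_i^2\le N$$
is binomial with mean $q^{\delta/2-o(1)}\to\infty$. All these indices satisfy
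$$S_i\ge(1-o_{\mathbb P}(1))\mu-(1+o(1))a/2.$$
This exceeds $S_I$ with probability tending to one, because $\mu\to\infty$ and $a/\mu\le\sqrt{(2-2\delta)/(2-\delta)}<1$. Hence $\mathbb E\pi_I\to0$, uniformly over the blocks.

Summing the contributions gives $\mathcal R^*(K)\ge((1-\delta)^2-o(1))M$. Let $\delta\to0$. ∎
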